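# The Exact Frequency-Domain Error of Closed-Loop Autoregressive Identification, and a Sharp Sample Size Threshold for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to identify a plant under feedback is to fit a long autoregressive model by least squares. Robust control needs the error of this model at its worst frequency. We determine that error exactly, to leading order. The setting is a fixed stable linear loop with a stable Kalman filter, Gaussian noise, and stationary data with nonsingular spectrum. The sample size $T$ tends to infinity, the order satisfies $p\ge(\log T)^2$, and $r=\sqrt{p\log p/T}$ stays bounded. We show that the normalized frequency response of the model fills out, in probability, a set that depends only on $r$ and the dimensions. This set is a projection of the Riemannian ball of radius $r$ in a general linear group. Consequently, the normalized $\mathcal H_\infty$ error is asymptotic to $e^r-1$. A fixed controller that stabilizes the plant with spectrally weighted margin angle $\beta$ also stabilizes the model if $r$ stays below $\beta$, and fails to if $r$ stays above $\beta$. For the controller that generated the data, and for stability of a least-squares autoregression without inputs, the threshold is $T=(4/\pi^2)\,p\log p$.

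## I. Introduction

A model identified in closed loop is usually meant for designing a better controller. What matters is then the largest error over all frequencies, and whether model and plant agree about which controllers are stabilizing. Lee and Lamperski [1] analyzed a common procedure for this setting: fit a vector autoregressive model with exogenous inputs (VARX) of order $p$ to $T$ samples, then reduce it. They proved an $\mathcal H_\infty$ bound of order $p^2\sqrt{\log p/T}$ and proposed using such bounds for robust synthesis. How much data this purpose really requires was left open.

Later non-asymptotic analyses of autoregressive fits bound the error in the coefficients [2], [3]. Even the optimal coefficient error $\sqrt{p/T}$ converts to only $p/\sqrt T$ in $\mathcal H_\infty$. Sharper frequency-domain bounds are known for open-loop impulse response models, where the regressors are independent of the noise [4], [5]. For those models, the Gram matrix is well conditioned once $T$ is a large multiple of $p\log p$ [6], and it degenerates when $T$ is proportional to $p$ [7].

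Classical theory shows that the error at a fixed frequency is asymptotically Gaussian with variance proportional to $p/T$, provided that $p$ grows more slowly than a small power of $T$ [8], [9]. Maximal deviations are also known for spectral estimates that are linear in the sample covariances [10]. These results suggest the scale $\sqrt{p\log p/T}$. They do not reach the range $T\asymp p\log p$, where the error is of order one and the estimator cannot be linearized.

A related question is whether the fitted model is stable. A Yule–Walker fit always is [11], while a least-squares fit need not be [12]. The large deviations of the two estimators already differ for $p=1$ [13]. To our knowledge, the sample size at which a long least-squares autoregression loses stability has not been determined.

Our contribution is an exact asymptotic answer to both questions for a fixed linear Gaussian loop with nonsingular spectrum. It covers all orders from $(\log T)^2$ to any constant multiple of $T/\log T$. Theorem 1 identifies the set of frequency responses that the fit produces, and hence its $\mathcal H_\infty$ error. Theorem 2 gives the sharp threshold $T=p\log p/\beta^2$ for a controller with margin angle $\beta$.

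The proof draws on several known ideas. Observations are deleted by means of dummy regressors [14]. Szegő's sum rule is read as a large deviation cost, as in [15]. The limit set is a sublevel set of that cost, as in Strassen's law [16]. Margins are measured by angles, following Vinnicombe [17]. The main new steps are a Riemannian description of what a given cost can achieve, and a proof that the fit at one frequency is determined by nearby frequencies even when $T\asymp p\log p$.

Section II defines the problem and states the main result, which Section III proves. Section IV derives the stability threshold and discusses the scope of the results.

## II. Problem and Results

### A. Notation and Terminology

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The supremum of the spectral norm over the unit circle is $\|\cdot\|_\infty$. The forward shift is $q$, logarithms are natural, and $d_H$ is the Hausdorff distance. A *unit* is a stable proper transfer matrix with a stable proper inverse. The angle $\angle(x,x')\in[0,\pi]$ between complex vectors is taken in the real inner product $\operatorname{Re}x^*x'$. An event holds *with high probability* if its probability tends to one.

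A path $X(t)$ of invertible complex $n\times n$ matrices has length $\int\|\dot XX^{-1}\|_F\,dt$. The resulting distance, $\operatorname{dist}$, is complete and is invariant under right multiplication. Let
$$\mathcal B_r=\{X:\operatorname{dist}(I,X)\le r\}.$$

### B. Problem Setup

As in [1], the plant and controller are
$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+Ke_t, & y_t&=Cx_t+e_t,\\
s_{t+1}&=A^Fs_t+B_1^Fy_t+B_2^Fv_t, & u_t&=C^Fs_t+D_1^Fy_t+D_2^Fv_t .
\end{aligned}\tag{1}
$$
Set $z_t=[u_t^\top\ y_t^\top]^\top\in\mathbb R^{n_z}$, where $n_z=n_u+n_y$. The plant may be unstable. We allow $n_u=0$, which is the case of a time series.

**Assumption 1.** The noises $e$ and $v$ are independent, white and Gaussian, and $e_t$ has covariance $\Psi\succ0$. The closed loop and $A-KC$ are stable. The process $z$ is stationary, and its spectral density $\Phi_z$ is positive definite on the unit circle.

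Let $H^\star$ be the steady state Kalman predictor, and let $E=[0\ \ I]\in\mathbb R^{n_y\times n_z}$. The plant is described by $\Pi=E-H^\star$, since $\Pi(q)z_t=e_t$. By spectral factorization, $z_t=J(q)w_t$, where $J$ is a unit and $w$ is standard Gaussian white noise. We choose $J$ so that the last $n_y$ entries of $w_t$ are $\Psi^{-1/2}e_t$. Then $\Psi^{-1/2}\Pi J=E$.

### C. The VARX Model and its Error

Let $d_t$ stack $z_{t-p},\dots,z_{t-1}$, and let $\alpha\ge0$. The VARX step of [1] computes
$$G_T=\operatorname*{argmin}_G\sum_{t=1}^T\|y_t-Gd_t\|^2+\alpha\|G\|_F^2 .$$
Define $H^A$ by $H^A(q)z_t=G_Td_t$. The model and its normalized response are
$$\hat\Pi=E-H^A,\qquad \hat M=\Psi^{-1/2}\hat\Pi J .$$
A perfect model has $\hat M=E$.

**Assumption 2.** The system and $\alpha$ are fixed, $T\to\infty$, $p\ge(\log T)^2$, and $r=\sqrt{p\log p/T}$ is bounded.

Put $n=n_z+1$. For an $n\times n$ matrix $X$, let $X_{yz}$ be the block in rows $n_u+1,\dots,n_z$ and columns $1,\dots,n_z$.

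**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal U_r=\{X_{yz}:X\in\mathcal B_r\}$. For every fixed frequency interval $\Omega$ of positive length,*
$$d_H\big(\{\hat M(e^{i\omega}):\omega\in\Omega\},\ \mathcal U_r\big)=o_P(r).$$
*In particular,*
$$\big\|\Psi^{-1/2}(H^A-H^\star)J\big\|_\infty=e^r-1+o_P(r).\tag{2}$$

The following lemma describes $\mathcal U_r$ explicitly when there is a single output.

**Lemma 1.** *For a unit vector $\nu\in\mathbb C^n$,*
$$\{\nu^*X:X\in\mathcal B_r\}=\{m\neq0:(\log\|m\|)^2+\angle(m,\nu^*)^2\le r^2\}.$$
*Moreover, $\|X-I\|\le e^r-1$ on $\mathcal B_r$.*

*Proof.* The substitution $Y(t)=X(1)X(1-t)^{-1}$ is a bijection on paths from $I$ to a given matrix, and $(Y^{-1}\dot Y)(t)=(\dot XX^{-1})(1-t)$. The row $m=\nu^*Y$ satisfies $\|\dot m\|/\|m\|\le\|Y^{-1}\dot Y\|_F$. Any path $m$ starting at $\nu^*$ is realized with equality by taking $Y^{-1}\dot Y=m^*\dot m/\|m\|^2$. The metric $\|dm\|/\|m\|$ is the product metric in $\log\|m\|$ and $m/\|m\|$, which proves the first claim. The second follows from $\int\|\dot m\|\,dt\le e^r-1$. ∎

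## III. Proof of Theorem 1

Subsections III-A to III-E treat an unregularized autoregression fitted to $w$ itself. We first turn it into a Toeplitz problem with one extra channel, and find which predictors a spectral perturbation of given cost can produce. We then show that the fit is local in frequency, and find the largest local cost that occurs in the data. Subsection III-F returns to the closed loop.

Throughout, $T$ is sufficiently large. Until Subsection III-F, constants $c$ depend only on $n_z$ and on an upper bound $\bar r$ for $r$.

### A. Reduction to a Toeplitz Problem

Let $N=T+p$ and $\varepsilon=\sqrt{p/N}$. For the white noise problem we take $r=\varepsilon\sqrt{\log p}$, which changes $r$ by a factor $1+o(1)$. This is harmless because $d_H(\mathcal B_r,\mathcal B_{r'})\le c|r-r'|$. Note that $\varepsilon=o(r)$.

Append an impulse to the data,
$$\tilde w_t=\begin{bmatrix}w_t\\ \sqrt N\,\mathbf 1\{t=T\}\end{bmatrix},\qquad 1-p\le t\le T,$$
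and extend $\tilde w$ with period $N$. Let $M(\zeta)=\sum_{j=0}^pM_j\zeta^j$, with $M_0=I$, minimize the sum of $\|\sum_jM_j\tilde w_{t-j}\|^2$ over one period.

The $p$ lags of the impulse are multiples of the indicators of the times $1-p,\dots,0$. They fit those rows exactly and do not affect the rows $1,\dots,T$. Hence *the upper left $n_z\times n_z$ block of $M$ is exactly the least-squares prediction error filter of $w$.*

The Gram matrix of the lags $0,\dots,p$ of $\tilde w$ is block Toeplitz. It is almost surely positive definite, since its determinant is a polynomial in $w$ that is nonzero when the channels are well separated impulses.

We measure frequency by $u\in\mathbb R/p\mathbb Z$, set $\zeta(u)=e^{-2\pi iu/p}$, and write $f(u)$ for $f(\zeta(u))$. Let $|u|$ be the distance to $p\mathbb Z$, and let $\langle u\rangle=1+|u|$. Define
$$\|f\|_2^2=\int\|f\|_F^2\,du,\qquad \|f\|_{(s)}^2=\sup_{u_0}\frac1{2s}\int_{|u-u_0|\le s}\|f\|_F^2\,du\quad(1\le s\le p/2).$$
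Thus $\|f\|_{(p/2)}$ is the $\ell_2$ norm of the coefficients of $f$.

Fix a smooth even $\chi$, supported in $[-2,2]$ and equal to one on $[-1,1]$. Put $\kappa=p^{-1}\sum_j\chi(j/p)\zeta^j$. Poisson summation gives $|\kappa|+|\kappa'|\le c\langle u\rangle^{-3}$. The same kernel at twice the bandwidth reproduces trigonometric polynomials $f$ of degree at most $2p$. For these it gives
$$\|f\|_\infty+\|f'\|_\infty\le c\|f\|_{(1)}.\tag{3}$$

Let $\xi_k=N^{-1/2}\sum_{t=0}^{N-1}\tilde w_{T+t}e^{-2\pi ikt/N}$ and $u_k=\varepsilon^2k$. The last entry of $\xi_k$ is $1$. For $0<k<N/2$, the other entries are independent standard circular complex Gaussians, and $\xi_{-k}=\bar\xi_k$. With $\Gamma_j=N^{-1}\sum_t\tilde w_{t+j}\tilde w_t^\top$, define
$$\Delta(u)=\sum_j\chi(j/p)(\Gamma_j-\mathbb E\Gamma_j)\zeta(u)^j=\varepsilon^2\sum_k\kappa(u-u_k)(\xi_k\xi_k^*-I).\tag{4}$$
A Hermitian matrix function $F$, called a *symbol*, defines the form $\langle f,g\rangle_F=p^{-1}\int fFg^*du$. On polynomials of degree at most $p$, the empirical form of $\tilde w$ is that of the symbol $I+\Delta$.

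### B. Predictors of Symbols with Small Cost

Let $P$ be the projection onto the modes $\zeta,\dots,\zeta^p$. Suppose that the form of $F$ is positive definite in degree at most $p$. Its *predictor* $M_F$ is the polynomial of degree at most $p$ with constant term $I$ such that $P(M_FF)=0$. Replacing $F$ by $I+\Delta_F$, where $\Delta_F=\kappa*(F-I)$, changes neither the form nor the predictor. In this notation $M=M_{I+\Delta}$.

We use the following standard facts [11], [18], [19]. Start from $a_0=b_0=\langle I,I\rangle_F^{-1/2}$, set $R_j=\langle a_j,\zeta b_j\rangle_F$, and let
$$
\begin{aligned}
a_{j+1}&=(I-R_jR_j^*)^{-1/2}(a_j-R_j\zeta b_j),\\
b_{j+1}&=(I-R_j^*R_j)^{-1/2}(\zeta b_j-R_j^*a_j).
\end{aligned}\tag{5}
$$

- The $b_j$ are orthonormal, $\langle a_j,a_j\rangle_F=I$, and $\|R_j\|<1$. On the circle, $a_j^*a_j=b_j^*b_j$.
- We have $M_F=a_{p,0}^{-1}a_p$, where $a_{p,0}$ is the constant term of $a_p$. The polynomial $\det a_j$ has no zeros in the closed disc.
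- The symbol $(a_p^*a_p)^{-1}$ has the same form as $F$ in degree at most $p$. Conversely, if (5) is run from $a_0=b_0=I$ with arbitrary strict contractions $R_j$, then this symbol reproduces that recursion.

Every $f$ with $Pf=f$ satisfies $f(u_0)=\int f(u)F(u)k_F(u,u_0)\,du$. The kernel is given by the Christoffel–Darboux formula
$$k_F(u,u_0)=h(u-u_0)\big[a_p(u)^*a_p(u_0)-b_p(u)^*b_p(u_0)\big],\qquad h=\frac1{p(\zeta-1)}.\tag{6}$$
The adjoint $k_F(\cdot,u_0)^*$ has only the modes $1,\dots,p$. The bracket in (6) vanishes at $u=u_0$, so (3) gives
$$\|k_F(u,u_0)\|\le c\|a_p\|_\infty^2\langle u-u_0\rangle^{-1}.\tag{7}$$

For a pointwise positive definite symbol, define the *cost*
$$\mathcal I(F)=\int\iota(F(u))\,du,\qquad \iota(F)=\operatorname{Tr}F-n-\log\det F .$$
The function $\iota$ is convex and is at least $c^{-1}\min\{\|F-I\|^2,\|F-I\|\}$.

**Lemma 2.** *Suppose $\mathcal I(F)\le4r^2$. For every $u$, both $M_F(u)$ and $a_p(u)$ are within distance $\sqrt{\mathcal I(F)}+cr/\sqrt p$ of $I$. Moreover,*
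$$\|\Delta_F\|_2+\|M_F-I\|_2+\|a_p-I\|_2+\|\zeta^{-p}b_p-I\|_2\le cr .$$

*Proof.* Put $\bar F=\langle I,I\rangle_F$ and $\Sigma=\langle M_F,M_F\rangle_F$. By (5), $\det\Sigma=\det\bar F\prod_j\det(I-R_jR_j^*)$. Concavity of $\log\det$ and the inequality $\int\log|\det M_F|\,du\ge0$ give $\log\det\Sigma\ge p^{-1}\int\log\det F\,du$. Therefore
$$\sum_{j<p}\|R_j\|_F^2\le\log\det\bar F-\log\det\Sigma\le\mathcal I(F)/p.\tag{8}$$

On the circle, $a_{j+1}=(I-R_jR_j^*)^{-1/2}(I-R_jU_j)a_j$, where $U_j=\zeta b_ja_j^{-1}$ is unitary. Right invariance gives
$$\operatorname{dist}(a_j,a_{j+1})\le\|R_j\|_F+c\|R_j\|_F^2.$$
By Cauchy–Schwarz and (8), these distances sum to at most $\sqrt{\mathcal I(F)}+cr^2/p$. Convexity gives $\iota(\bar F)\le\mathcal I(F)/p$. Hence $a_0$, $a_{p,0}$ and the leading coefficient of $b_p$ are all $I+O(r/\sqrt p)$. This proves the first claim.

The lower bound on $\iota$ splits $F-I$ into a part of $L_2$ norm at most $cr$ and a part of $L_1$ norm at most $cr^2$. Thus $\|\Delta_F\|_2\le cr$. The normal equations read $M_F-I=-P(M_F\Delta_F)$, which bounds $M_F-I$ and hence $a_p-I$. After normalizing its constant term, $\zeta^{-p}b_p$ solves the same equations with the modes $-1,\dots,-p$. The last bound follows. ∎

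The distance bound can be attained, even under the constraint that the impulse channel imposes.

**Lemma 3.** *Let $X(t)$, $0\le t\le1$, be a path from $I$ with constant speed $r'\le r$. There is a positive definite symbol $F$ such that*
$$F_{nn}\equiv1,\qquad \mathcal I(F)\le(1+c/p)r'^2,\qquad \|F-I\|_\infty+\|F'\|_\infty\le cr .$$
*At $u=0$, the first $n_z$ columns of $M_F$ are within $cr/\sqrt p$ of those of $X(1)$.*

*Proof.* Write $X((j+1)/p)=(I+D_j)X(j/p)$, so that $\|D_j\|_F\le e^{r'/p}-1$. We run (5) from $a_0=b_0=I$ with matrices $R_j$ whose last column is zero. By induction, the last row of $b_j$ is then $(0,\dots,0,\zeta^j)$.

At $u=0$, let $Y_j$ be the first $n_z$ columns of $a_j$, and let $Z_j$ be the upper left $n_z\times n_z$ block of $b_j$. Then $Y_j^*Y_j=Z_j^*Z_j$, so $Y_jZ_j^{-1}$ is an isometry. Choose
$$R_j=\begin{bmatrix}-D_jY_jZ_j^{-1}&0\end{bmatrix}.$$
This gives $\|R_j\|_F\le\|D_j\|_F$ and $Y_{j+1}=(I+O(r^2/p^2))(I+D_j)Y_j$. Thus $Y_p$ is within $cr^2/p$ of the first $n_z$ columns of $X(1)$.

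Set $F=(a_p^*a_p)^{-1}=(b_p^*b_p)^{-1}$. The form of the last row of $b_p$ gives $F_{nn}=1$. Since $F$ has mean $I$ and $\det a_p$ has no zeros in the disc,
$$\mathcal I(F)=-p\sum_j\log\det(I-R_jR_j^*)\le(1+c/p)r'^2 .$$
The remaining claims follow from Lemma 2, the estimate of $a_{p,0}$ in its proof, and (3). ∎

### C. Concentration

Define the successive terms of the perturbation series for $M$ by
$$V_0=I,\qquad V_{k+1}=-P(V_k\Delta).$$
The series need not converge, and only the terms with $k\le4$ are used.

**Lemma 4.** *For $0\le k\le3$ and every $u$, both $\mathbb E\|V_k(u)\Delta(u)\|_F^2$ and $\mathbb E\|V_{k+1}(u)\|_F^2$ are at most $c\varepsilon^{2k+2}$.*

*Proof.* Each quantity is a sum, with bounded coefficients, of expected products of $2k+2$ entries of the matrices $\Gamma_j-\mathbb E\Gamma_j$, $|j|\le2p$. Such an entry is a centered quadratic sum divided by $N$, a single Gaussian divided by $\sqrt N$, or zero.

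A Wick pairing groups the factors into cycles of quadratic factors and paths with two linear ends. Each group has $l\ge2$ factors. It contributes at most $N^{1-l}$, and it vanishes unless its lags satisfy a relation $\sum\pm j_i\equiv0\pmod N$. Summing over these lags gives at most $c(p/N)^{l-1}\le c\varepsilon^l$. Multiply over the groups. ∎

**Lemma 5.** *Let a real function $f$ of $(w_{1-p},\dots,w_T)$ be $\lambda$-Lipschitz on a set $\mathcal G$ with $\mathbb P(\mathcal G^c)\le p^{-2}$. On $\mathcal G$, outside an event of probability $2p^{-8}$,*
$$|f-\mathbb Ef|\le c\lambda\sqrt{\log p}+cp^{-1}(\mathbb Ef^2)^{1/2}.$$

*Proof.* Extend $f$ from $\mathcal G$ to a $\lambda$-Lipschitz function $\tilde f$. Its variance is at most $\lambda^2$, and it equals $f$ with probability at least $1/2$. Hence $\mathbb E\tilde f^2\le c(\mathbb Ef^2+\lambda^2)$. By Cauchy–Schwarz, $|\mathbb E\tilde f-\mathbb Ef|\le cp^{-1}(\mathbb Ef^2+\lambda^2)^{1/2}$. Now apply Gaussian concentration to $\tilde f$. ∎

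Fix an integer $L\ge2$. *The constants $c$ will not depend on $L$.* We may assume that $\varepsilon\le r/L$. Assign to the index $k$ the interval of length $\varepsilon^2$ centered at $u_k$, and let $m=\lceil1/(L\varepsilon^2)\rceil$.

A *cell* consists of $m$ consecutive indices, and so has length between $1/L$ and $2/L$. A *window* $W$ consists of $8L^2$ consecutive cells, starting at an index in $[0,N)$ that is a multiple of $m$. There are at most $pL+1$ windows, and every frequency is within $2/L$ of the center $u_W$ of one of them.

The *local symbol* $F_W$ equals the average of $\xi_k\xi_k^*$ on each cell of $W$, and equals $I$ outside $W$.

**Lemma 6.** *With high probability the following bounds hold simultaneously.*

*(a) For all $1\le s\le p/2$ and $1\le k\le4$,*
$$\|\Delta\|_{(s)}\le c(\varepsilon+rs^{-1/2}),\qquad \|V_k\|_{(s)}\le c(\varepsilon^k+rs^{-1/2}).$$

*(b) For all windows and all $k,\sigma\in\{0,1\}$,*
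$$\Big\|\int_{|u-u_W|>L}V_k(u)\Delta(u)\,h(u-u_W)\,e^{2\pi i\sigma u}\,du\Big\|\le crL^{-1/2}.$$

*(c) For all windows, $\|\Delta-\Delta_{F_W}\|_{L_2(|u-u_W|\le3L)}\le crL^{-1/2}$.*

*Proof.* Let $\mathcal G_0$ be the event that $\varepsilon^2\sum_{|u_k-j|\le1}\|\xi_k\|^2\le c$ for all integers $j$. Since $\varepsilon^{-2}\ge\bar r^{-2}\log p$, the chi-squared tail bound gives $\mathbb P(\mathcal G_0^c)\le p^{-6}$ for a large enough $c$. On $\mathcal G_0$ we have $\|\Delta\|_\infty\le c$.

For two data sets in $\mathcal G_0$, denote differences by $\delta$. Applying Cauchy–Schwarz to (4) gives
$$\|\delta\Delta(u)\|_F^2\le c\varepsilon^2\sum_k\langle u-u_k\rangle^{-2}\|\delta\xi_k\|^2 .$$
By Parseval's identity, $\|\delta\Delta\|_2\le c\varepsilon\|\delta w\|$.

(a) Let $\mathcal G_k$ be the subset of $\mathcal G_0$ on which the bounds for $V_1,\dots,V_k$ hold. These functions are bounded there, by (3). Since $P$ is an $L_2$ contraction, the product rule and induction show that $V_k\Delta$ and $V_{k+1}$ are $c\varepsilon$-Lipschitz maps from $\mathcal G_k$ to $L_2$.

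Apply Lemmas 4 and 5 to the $L_2$ norm of $V_{k+1}$ on an interval of radius $s$. The result is the bound $c(\varepsilon^{k+1}\sqrt s+r)$. A union bound over integer centers and dyadic radii gives $\mathbb P(\mathcal G_{k+1}^c)\le cp^{-6}$. The argument for $\Delta$ is the same.

(b) On $\mathcal G_1$ the integral is $c\varepsilon L^{-1/2}$-Lipschitz. By Lemma 4, its root mean square is at most $c\varepsilon\log p$. Its mean is zero when $k=0$.

For $k=1$, note that entries of $\Gamma_j$ and $\Gamma_{j'}$ have covariance $O(1/N)$, and are uncorrelated unless $j'=\pm j$. The terms with $j'=-j$ contribute a constant of size $O(\varepsilon^2)$ to $\mathbb E[V_1\Delta]$. The terms with $j'=j$ contribute a function of $L_2$ norm $O(\varepsilon^2)$. Furthermore,
$$h(u)=\frac{-1+i\cot(\pi u/p)}{2p},\qquad\text{so}\qquad \int_{|u|>L}h(u)e^{2\pi i\sigma u}du=O(1).$$
This uses oddness of the cotangent for $\sigma=0$, and integration by parts for $\sigma=1$. The mean is therefore $O(\varepsilon^2)$. Apply Lemma 5 to the real and imaginary parts of each entry, and take a union bound.

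(c) For $|u-u_W|\le3L$ we can write
$$\Delta-\Delta_{F_W}=\varepsilon^2\sum_k\psi_k(u)(\xi_k\xi_k^*-I),\qquad |\psi_k(u)|\le cL^{-1}\langle u-u_k\rangle^{-2}.$$
Indeed, for $k\in W$ the weight is $\kappa(u-u_k)$ minus an average of $\kappa$ over a cell. For $k\notin W$ it is $\kappa(u-u_k)$, and $|u-u_k|\ge L$. The norm in (c) is thus $c\varepsilon/L$-Lipschitz on $\mathcal G_0$, and its second moment is at most $c\varepsilon^2/L$. Apply Lemma 5 and a union bound. ∎

### D. Localization

The kernel (7) decays only like $1/|u|$. Bounding the effect of distant frequencies in absolute value would therefore give $\varepsilon\log p$, which is much larger than $r$. The next lemma uses the cancellation in Lemma 6(b) instead.

Put $S=e^{2\bar r}+2$ and $M^t=M_{I+t\Delta}$ for $0\le t\le1$.

**Lemma 7.** *On the event of Lemma 6, suppose that $\|M^t\|_\infty\le S$. Then the polynomial $a_p$ of $I+t\Delta$ satisfies $\|a_p\|_\infty\le2S$, and*
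$$\|M^t-I-tV_1\|_{(s)}\le c(\varepsilon^2+rs^{-1/3}).\tag{9}$$
*For every symbol $F$ with $\mathcal I(F)\le4r^2$ and every $u_0$,*
$$\|M^t(u_0)-M_F(u_0)\|\le c\|t\Delta-\Delta_F\|_{L_2(|u-u_0|\le2L)}+crL^{-1/3}.\tag{10}$$

*Proof.* For the symbol $I+t\Delta$ we have $\langle M^t,M^t\rangle=\langle M^t,I\rangle=I+O(\varepsilon)$. Hence $\|a_{p,0}\|\le2$ and $\|a_p\|_\infty\le2S$.

The remainder $Q=M^t-\sum_{k=0}^4t^kV_k$ satisfies $P(Q(I+t\Delta))=-t^5P(V_4\Delta)$. The reproducing property and (7) give
$$\|Q(u_0)\|\le c\int\|V_4(u)\|\,\langle u-u_0\rangle^{-1}du .$$
Split the integral at distance $s$. Use Minkowski's inequality on the near part and dyadic shells on the far part. This yields
$$\|Q\|_{(s)}\le c\log(2s)\|V_4\|_{(s)}+c\sum_{s'\ge s\text{ dyadic}}\|V_4\|_{(s')}\le c(\varepsilon^4\log p+rs^{-1/3}).$$
Since $\varepsilon^2\log p\le\bar r^2$, (9) follows.

By (3), both $M^t$ and $M_F$ are $cr$-Lipschitz in $u$. It therefore suffices to prove (10) when $u_0$ is a window center, with $L$ in place of $2L$. The two sets of normal equations and the reproducing property give
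$$M^t(u_0)-M_F(u_0)=-\int M^t(u)\,(t\Delta-\Delta_F)(u)\,k_F(u,u_0)\,du .$$
By (7) and Lemma 2, the region $|u-u_0|\le L$ contributes at most the first term of (10).

On the remaining region, the term containing $\Delta_F$ is at most $c\|\Delta_F\|_2L^{-1/2}\le crL^{-1/2}$. For the term containing $\Delta$, let $a_p,b_p$ now refer to $F$. By (6) and Lemma 2,
$$k_F(u,u_0)=h(u-u_0)\big[a_p(u_0)-e^{2\pi iu}b_p(u_0)+g(u)\big],\qquad\|g\|_2\le cr .$$
The function $g$ contributes at most $crL^{-1/2}$.

In what is left, write $M^t=(I+tV_1)+(M^t-I-tV_1)$. Lemma 6(b) bounds the first part by $crL^{-1/2}$. By (9) and Lemma 6(a), the second part is at most
$$c\sum_{L/2\le s\le p\text{ dyadic}}(\varepsilon^2+rs^{-1/3})(\varepsilon+rs^{-1/2})\le c(\varepsilon^3\log p+rL^{-1/3}).$$
Finally, $\varepsilon^3\log p=r^2\varepsilon\le cr/L$. ∎

### E. Extreme Windows

**Lemma 8.** *Fix $L$ and $0<\eta<1$.*

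*(a) With high probability, every window has $\mathcal I(F_W)\le(1+\eta)r^2$.*

*(b) Let $F$ be a deterministic symbol given by Lemma 3 with $r'\le(1-\eta)r$. Let $\Omega$ be a deterministic interval in $u$ of length at least $p/\log p$. With high probability, some window centered in $\Omega$ satisfies $\|F_W-F(\cdot-u_W)\|\le cr/L$ on $W$.*

*Proof.* (a) Only $O(L^2)$ windows meet $u=0$ or $u=p/2$. Their cell averages are $I+O_P(m^{-1/2})$, so their costs are $O_P(\varepsilon^2)=o_P(r^2)$.

In any other window the cells are independent. Let $\mu$ and $\Sigma$ be the sample mean and centered sample covariance of the Gaussian entries of $\xi_k$ in one cell. The cell average and its cost density are
$$\bar F=\begin{bmatrix}\Sigma+\mu\mu^*&\mu\\ \mu^*&1\end{bmatrix},\qquad \iota(\bar F)=\|\mu\|^2+\operatorname{Tr}\Sigma-n_z-\log\det\Sigma.\tag{11}$$
By the Bartlett decomposition, $m\iota(\bar F)$ is a sum of independent terms. Of these, $n_z(n_z+1)/2$ are standard exponentials. The others are $\gamma_i-m-m\log(\gamma_i/m)$ for $1\le i\le n_z$, where $\gamma_i$ has the Gamma$(m-i)$ law.

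At $\lambda\in(0,1)$, the moment generating function of a term of the second kind is
$$\frac{(m/e)^{\lambda m}\,\Gamma((1-\lambda)m-i)}{\Gamma(m-i)\,(1-\lambda)^{(1-\lambda)m-i}} .$$
By Stirling's formula this tends to $(1-\lambda)^{-1/2}$. Since $\mathcal I(F_W)=\varepsilon^2\sum_{\rm cells}m\iota(\bar F)$, Chernoff's bound gives
$$\mathbb P\big(\mathcal I(F_W)>(1+\eta)r^2\big)=O(p^{-\lambda(1+\eta)}).$$
Choose $\lambda$ with $\lambda(1+\eta)>1$ and take a union bound.

(b) Consider a window that avoids $0$ and $p/2$. Since $F_{nn}=1$, the average of $F(\cdot-u_W)$ over each cell has the form (11) for some $\mu$ and $\Sigma\succ0$. Let $\mathbb P'$ make the Gaussian entries in that cell independent over $k$ and circular, with this mean and covariance.

Let $\mathcal E$ be the event that every empirical cell average is within $r/L$ of its mean under $\mathbb P'$. Since $mr^2\to\infty$, we have $\mathbb P'(\mathcal E)\to1$. Since $\|F'\|_\infty\le cr$, the event $\mathcal E$ implies the required bound.

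The relative entropy per index is the right side of (11). By convexity of $\iota$, the total relative entropy is at most $\varepsilon^{-2}\mathcal I(F)$. The entropy inequality gives
$$\mathbb P'(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\varepsilon^{-2}\mathcal I(F)+\log2 .$$
Hence $\mathbb P(\mathcal E)\ge p^{-(1-\eta)^2-o(1)}$. The interval $\Omega$ contains $p^{1-o(1)}$ disjoint windows within one open half of the circle. They are independent, so with high probability one of them succeeds. ∎

**Lemma 9.** *Fix $\eta\in(0,1)$ and a sufficiently large $L$. With high probability, $\|M\|_\infty\le S$, and every $M(u)$ is within $cr(\eta+L^{-1/3})$ of $\mathcal B_r$ in norm. For $F$ and $\Omega$ as in Lemma 8(b), with high probability there is also a $u_0\in\Omega$ such that*
$$\|M(u)-M_F(u-u_0)\|\le crL^{-1/3}\qquad\text{for }|u-u_0|\le L.\tag{12}$$

*Proof.* Work on the events of Lemmas 6 and 8. Suppose that $\|M^t\|_\infty\le S$. Given $u$, take the window with the nearest center, and apply (10) to the symbol $I+t(F_W-I)$. By convexity, its cost is at most $(1+\eta)r^2$. Lemmas 2 and 6(c) then place $M^t(u)$ within $crL^{-1/3}$ of $\mathcal B_{(1+\eta)r}$.

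For large $L$ this implies $\|M^t\|_\infty\le S-1$. The norm $\|M^t\|_\infty$ is continuous in $t$ and equals one at $t=0$. It therefore never exceeds $S-1$, and the conclusion holds at $t=1$.

For the window supplied by Lemma 8(b), the decay of $\kappa$ gives
$$\|\Delta_{F_W}-\Delta_F(\cdot-u_W)\|\le cr/L\qquad\text{on }|u-u_W|\le3L.$$
Translating a symbol translates its predictor. Thus Lemma 6(c) and (10) give (12) with $u_0=u_W$. ∎

### F. Return to the Closed Loop

Constants may now depend on the system and on $\alpha$. We identify $\zeta$ with $q^{-1}$. Choose $\ell=O(\log T)$ so that the norms of the coefficients of $J$ and $J^{-1}$ beyond lag $\ell$ sum to at most $T^{-10}$. Denote the truncations by $J_\ell$ and $(J^{-1})_\ell$.

Apply the preceding subsections to $w$ with order $p+\ell$. This changes $r$ by a factor $1+o(1)$. Let $M$, $a_j$, $b_j$ and $R_j$ refer to that problem.

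**Lemma 10.** $\|\hat M-M_{yz}\|_\infty=o_P(r)$.

*Proof.* Work on the events of Lemmas 6 and 9. For filters $f$ with $n_z$ columns, put
$$\|f\|_T^2=N^{-1}\sum_{t=1}^T\|f(q^{-1})w_t\|^2.$$
This is the Toeplitz form minimized over the coefficients of the lagged impulse. That form is bounded above by $1+\|\Delta\|_\infty$. It is bounded below by $(2S)^{-2}$, since it agrees with the form of $(a_{p+\ell}^*a_{p+\ell})^{-1}$. In degree at most $p+\ell$, the norm $\|\cdot\|_T$ is therefore equivalent to the $\ell_2$ norm of the coefficients.

Let $M^\flat$ minimize $\|\cdot\|_T$ over
$$\mathcal A=\{\Psi^{-1/2}(E+g)J_\ell:\ g\text{ has modes }1,\dots,p\}.$$
This is the unregularized VARX fit to $J_\ell w$. Its normalized Gram matrix is bounded above and below, and its coefficients have bounded $\ell_2$ norm. Restoring $z$ and $\alpha$ perturbs the normal equations by $O_P(1/T)$. Hence $\|\hat M-M^\flat\|_\infty=O_P(\sqrt p/T)=o_P(r)$.

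It remains to bound $D=M^\flat-M_{yz}$. Elements of $\mathcal A$ have constant term $E$ and degree at most $p+\ell$. Thus $M^\flat$ is the $\|\cdot\|_T$ projection of $M_{yz}$ onto $\mathcal A$.

Let $f$ be the truncation of $M_{yz}$ to degree $p-\ell$. Then $f(J^{-1})_\ell J_\ell$ lies in $\mathcal A$ and differs from $f$ by $O(T^{-9})$. The last $2\ell$ coefficients of $V_1$ have $\ell_2$ norm $O_P(\sqrt{\ell/T})$. Together with (9), this gives
$$\|D\|_T=O_P\big(\sqrt{\ell/T}+\varepsilon^2+rp^{-1/3}\big).$$

Append the minimizing impulse coefficients to $D$, and expand the result as $\sum_{j<p+\ell}c_j\zeta b_j$. Then $\sum_j\|c_j\|_F^2=\|D\|_T^2$. Each $c_j$ is the empirical inner product of $D$ with the first $n_z$ columns of $\zeta b_j$.

For $j<p-\ell$, the rows of that block are within $O(T^{-9})$ of rows of the form $gJ_\ell$, by the same multiplication as above. Since $D$ is orthogonal to all such rows, $c_j=O_P(T^{-9})$. Also $\|b_j\|_\infty\le c\sqrt p$, so these terms are negligible.

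For the other $2\ell$ terms, note that
$$\langle M,M\rangle-\langle I,I\rangle=\langle M-I,I\rangle=O(\varepsilon^2),$$
by (9) and Lemma 6(a). The first inequality in (8) then gives $\sum_j\|R_j\|_F^2\le c\varepsilon^2$. Consequently $\sum_{j\ge p-\ell}\|R_j\|\le c\varepsilon\sqrt\ell\le c$. By (5), $\|a_j\|_\infty\le\|a_{j+1}\|_\infty/(1-\|R_j\|)$. Hence $\|b_j\|_\infty=\|a_j\|_\infty\le c$ for these $j$.

We conclude that
$$\|D\|_\infty\le c\sqrt\ell\,\|D\|_T+O_P(T^{-7}).$$
Under Assumption 2, each of $\ell/\sqrt{p\log p}$, $\varepsilon\sqrt{\ell/\log p}$ and $\sqrt\ell\,p^{-1/3}$ tends to zero. The right side is therefore $o_P(r)$. ∎

Theorem 1 now follows. By Lemmas 9 and 10, all values of $\hat M$ lie within $cr(\eta+L^{-1/3})$ of $\mathcal U_r$ with high probability. Conversely, $\mathcal B_{(1-\eta)r}$ has an $\eta r$-net whose size is bounded in $T$. Apply Lemma 3 to a minimizing geodesic to each point of the net, and then apply (12). This places every point of $\mathcal U_r$ within $cr(\eta+L^{-1/3})$ of a value of $\hat M$ on $\Omega$. Now let $\eta\to0$ and $L\to\infty$.

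For (2), observe that $\Psi^{-1/2}(H^A-H^\star)J=E-\hat M$. By Lemma 1, the largest distance from $E$ in $\mathcal U_r$ is $e^r-1$. It is attained by multiplying one output coordinate by $e^r$. ∎

## IV. Discussion

We now ask when plant and model agree about a controller. Let $\mathcal K=UV^{-1}$ be a right coprime factorization of a proper rational controller from $y$ to $u$, and put $\mathcal N=[U^\top\ V^\top]^\top$. The controller internally stabilizes the plant exactly when $\Pi\mathcal N$ is a unit [20]. It stabilizes the model, in its innovation form realization, exactly when $\hat\Pi\mathcal N$ is a unit. If $n_u=0$ we take $\mathcal N=I$, and the latter condition says that the fitted autoregression is stable.

Let $P_{\mathcal K}(\omega)$ be the orthogonal projection onto the range of $(J^{-1}\mathcal N)(e^{i\omega})$. Define the *margin angle*
$$\beta(\Pi,\mathcal K)=\min_\omega\ \min_{\nu\ne0}\ \arcsin\frac{\|\nu^*\Pi JP_{\mathcal K}\|}{\|\nu^*\Pi J\|},$$
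and define $\beta(\hat\Pi,\mathcal K)$ in the same way. This is the smallest angle between the graphs of plant and controller, measured in the inner product $\Phi_z^{-1}$. In the Euclidean inner product, its sine would be the usual normalized coprime factor margin [17].

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $\limsup r<\pi/2$, and fix $\eta>0$. With high probability, the following holds for all controllers $\mathcal K$ simultaneously:*
$$|\beta(\hat\Pi,\mathcal K)-\beta(\Pi,\mathcal K)|\le(1+\eta)r .$$
*On the same event, a controller that stabilizes one of $\Pi,\hat\Pi$ with margin angle greater than $(1+\eta)r$ also stabilizes the other.*

*(b) Let a fixed controller stabilize the plant with margin angle $\beta$. The probability that it stabilizes the model tends to one if $\limsup r<\beta$, and to zero if $\liminf r>\beta$.*

*(c) Suppose that $T/(p\log p)\to\tau\in(0,\infty)$. The probability that the controller in (1) stabilizes the model tends to one if $\tau>4/\pi^2$, and to zero if $\tau<4/\pi^2$. When $n_u=0$, the same holds for stability of the fitted autoregression.*

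*Proof.* (a) Take $\eta$ small enough that $(1+\eta)r$ stays away from $\pi/2$. Let $\nu\in\mathbb C^{n_y}$ be a unit vector and $X\in\mathcal B_r$. Deleting the last coordinate of a row does not increase an acute angle with $[\nu^*E\ \ 0]$. Lemma 1 therefore gives
$$\angle(\nu^*X_{yz},\nu^*E)\le r,\qquad \|\nu^*X_{yz}\|\ge e^{-r}\cos r .$$
By Theorem 1, with high probability $\angle(\nu^*\hat M,\nu^*E)\le(1+\eta)r$ for all $\nu$ and $\omega$.

Put $\hat M_s=(1-s)E+s\hat M$ for $0\le s\le1$. The rows $\nu^*\hat M_s$ are nonzero, and each is within angle $(1+\eta)r$ of both endpoints. The function $m\mapsto\arcsin(\|mP_{\mathcal K}\|/\|m\|)$ is the angle from $m$ to a subspace, so it is 1-Lipschitz in the angle. This proves the inequality.

If either margin exceeds $(1+\eta)r$, then $\det(\hat M_sJ^{-1}\mathcal N)$ has no zero on the circle for any $s$. By the argument principle, its number of unstable zeros does not depend on $s$.

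(b) The first half follows from (a). For the second, fix $r'$ with $\beta<r'<\min\{\liminf r,\ \beta+1\}$. Multiply $J^{-1}\mathcal N$ on the right by a unit to obtain a stable $\tilde{\mathcal N}$ with $E\tilde{\mathcal N}=I$. We must show that $\det(\hat M\tilde{\mathcal N})$ has a zero in $|\zeta|<1$.

Choose a frequency that attains the margin, and let $\tilde{\mathcal N}_0$ be the value of $\tilde{\mathcal N}$ there. Its range contains a unit vector $x$ with $\|Ex\|=\sin\beta$. Embed $x$ in $\mathbb C^n$ and write
$$x=\nu\sin\beta+\nu'\cos\beta .$$
Here $\nu$ is a unit vector in the output coordinates, and $\nu'$ is a unit vector in the input coordinates. If $\beta=\pi/2$, take $\nu'$ to be the $n$th coordinate vector instead.

The proof of Lemma 1 provides a path of speed $r'$ with
$$\nu^*X(1)=\nu^*\cos r'-\nu'^*\sin r'.$$
It acts by real matrices in the basis $\nu,\nu'$, and as the identity on the orthogonal complement. Let $F$ be the symbol that Lemma 3 builds from this path. That construction commutes with unitary changes of the first $n_z$ coordinates, and it preserves real block diagonal structure. The coefficients of $M_F$ therefore have the same structure.

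For $\operatorname{Re}\lambda\ge0$, let $\tilde M(\lambda)$ be the value of $M_F$ at $\zeta=e^{-\lambda/p}$. It is uniformly bounded and Lipschitz. Lemma 2 and Cauchy–Schwarz give
$$\|\tilde M(\lambda)-I\|\le c/\sqrt{\operatorname{Re}\lambda}.$$
The function $\nu^*\tilde M(\lambda)x$ is real for real $\lambda$. It tends to $\sin(\beta-r')<0$ at $\lambda=0$, and it is close to $\sin\beta>0$ for large $\lambda$. It thus has a zero in a fixed compact subinterval of $(0,\infty)$.

At that zero, $\tilde Mx$ is a multiple of $\nu'$. Hence $f_T=\det(\tilde M_{yz}\tilde{\mathcal N}_0)$ vanishes there. On the other hand, $f_T$ is close to one for large $\lambda$, uniformly in $T$.

Now use (12) and Lemma 10. Let $L\to\infty$ slowly, and let $\Omega$ be an interval of relative length $O(1/\log p)$ around the chosen frequency. With high probability, there is a point $\zeta_0$ on the circle, converging to that frequency, such that $\hat M(\zeta_0\zeta)-M_F(\zeta)_{yz}$ is bounded on the disc and is $o(1)$ on the arc $|u|\le L$. By the Poisson formula,
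$$\det(\hat M\tilde{\mathcal N})(\zeta_0e^{-\lambda/p})-f_T(\lambda)\to0$$
locally uniformly in $\operatorname{Re}\lambda>0$.

By Montel's theorem, every subsequence of $f_T$ has a further subsequence that converges. The limit has a zero and is not identically zero. Hurwitz's theorem then gives a zero of $\det(\hat M\tilde{\mathcal N})$ in the open disc, on this event, for all large $T$.

(c) Since $e$ and $v$ are independent, the closed-loop map from $\Psi^{-1/2}e$ to $z$ is $JE^\top$. Its range is the graph of the controller in (1). Thus $P_{\mathcal K}=E^\top E$ and $\beta=\pi/2$. The same is true when $n_u=0$. Apply (b). ∎

**Remark 1.** The algorithm of [1] ends with a balanced reduction of $H^A$ within an $\mathcal H_\infty$ tolerance $\phi$. This changes $\hat M$ by at most $\phi\|\Psi^{-1/2}\|\|J\|_\infty$. Both theorems therefore hold for the reduced model whenever $\phi=o(r)$.

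**Remark 2.** Theorem 2(a) covers controllers designed from the same data. The margin to demand, slightly more than $\sqrt{p\log p/T}$ radians, involves no unknown constant. The system enters only through the weight $\Phi_z$, and replacing this by a uniformly consistent estimate changes margins by $o_P(1)$.

**Remark 3.** For small $r$, the set $\mathcal U_r$ is to first order the Frobenius ball of radius $r$ around $E$, in agreement with Gaussian theory. Using that ball for all $r$ would predict the error $r$ and the threshold $r=\sin\beta$. The correct values are $e^r-1$ and $r=\beta$. The extra dimension in $n=n_z+1$ comes from the ends of the data record. Without it, the limit set for $n_u=0$ would consist of invertible matrices, in keeping with the stability of Yule–Walker fits.

**Remark 4.** The results are limits for a fixed system, and no rate of convergence is claimed. They concern the least-squares VARX fit and are not lower bounds for all estimators. They do not cover non-Gaussian noise, nonlinear feedback, or the range $T=o(p\log p)$.

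## V. Conclusion

For a fixed linear Gaussian loop with nonsingular spectrum, and for orders from $(\log T)^2$ to a constant multiple of $T/\log T$, the frequency-domain error of a VARX fit is governed by the single number $r=\sqrt{p\log p/T}$. The normalized response fills out a projected Riemannian ball of radius $r$. This gives the exact leading $\mathcal H_\infty$ error, and the sharp sample size $p\log p/\beta^2$ at which the model correctly reports that a controller of margin angle $\beta$ is stabilizing. Finite-sample corrections, and systems whose memory grows in proportion to $p$, remain open.
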